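# Why Stratify? The Limits of Randomization over Permutation Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classical experiment is randomized by fixing a plan and permuting it with a uniform draw from a group. This paper asks how much such a scheme can gain from covariates if the designer may choose any permutation group and any plan after seeing them. I assume that units are i.i.d. and that the worst-case mean squared error is within a factor $\lambda$ of that under complete randomization. The estimator is an unbiased linear one, such as the difference in means, whose weights have bounded precision and are permuted with the plan. For every covariate distribution and every way of choosing the scheme, I construct a random stratification with entropy $O_{\lambda,\varepsilon}(\log n)$. Its within-stratum variance is at most $1+\varepsilon$ times the variance the scheme fails to remove, simultaneously for all outcome functions. For the difference in means with Gaussian covariates, linear outcomes and $2\le\lambda\le n^{1/8}$, the number of covariates that groups can balance has exact order $\lambda\log n$. When their number $d$ satisfies $\log n\ll d\ll n$, no group and plan improve asymptotically on complete randomization in a model that is invariant up to a linear trend, although other designs remove the trend entirely.

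KEYWORDS: Experimental design, permutation groups, stratification, covariate balance

JEL classification codes: C13, C90, C93

## 1 Introduction

This paper determines how far randomization over a permutation group can go in balancing covariates. Complete randomization, stratification, matched pairs, cluster randomization and randomized Latin squares all fix a plan and then apply a uniformly drawn element of a group. Bai (2020) proves that, for any group, the uniform draw is minimax whenever the model is invariant under that group. He finds the optimal plan and linear estimator for two groups, which give complete and stratified randomization, and he closes by asking what happens when invariance is only approximate.

His theory suggests an answer: look at the covariates and pick a better group. There is much to choose from, since $n$ units admit $2^{\Omega(n^2)}$ permutation groups but only $2^{O(n\log n)}$ partitions into strata. One might hope that some of these groups escape the curse of dimensionality that affects matching.

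The first main result shows that none does. Suppose units are i.i.d., and consider any rule that selects a group and a plan from the covariates. Require that the estimator be unbiased, with weights of bounded precision permuted along with the plan, and that its worst-case risk be within a constant factor of that under complete randomization. Then there is a random stratification of the covariate space, with entropy $O(\log n)$, that leaves at most $1+\varepsilon$ times as much variance as the rule. One stratification works for every outcome function, and the covariate distribution is unrestricted. The stratification may be finer than $n$ units can fill. For bounded outcomes, however, matched pairs attain its efficiency, up to an arbitrarily small loss, with polynomially many units.

The second main result shows that the logarithmic order is sharp, using Gaussian covariates, linear outcomes and the difference in means. Allow the worst-case risk to grow by a factor $\lambda$, and allow the designer to mix $M$ plans. Over a wide range of $\lambda$ and $M$, the number of covariates that can be balanced has order $\lambda(M+\log n)$. Freedom to choose among all permutation groups is therefore worth about $\log n$ extra plans. I apply this to a model that is invariant up to a linear trend in $d$ covariates. If $\log n\ll d\ll n$, the best scheme with one plan is asymptotically no better than ignoring the covariates, while other designs eliminate the trend.

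The use of groups to define randomization goes back to Nelder (1965) and Bailey (1981), and its minimax justification to Wu (1981), Li (1983) and Hooper (1989). Bai (2022) shows that matched pairs are optimal among stratified designs. Kallus (2021) studies minimax designs without invariance, and Harshaw et al. (2024) construct the Gram–Schmidt walk design, which is robust and balances many covariates. The closest work is Cytrynbaum (2026). He finds a $\log n$ barrier for all designs over general smoothness classes, and shows that Gram–Schmidt walk designs outperform matched pairs over structured classes. The barrier here is of a different kind. It holds even for linear outcomes, where other designs succeed, and it covers every permutation group. I know of no earlier bound with that scope. The counting step of the proof adapts an argument of Pyber (1993a,b), and Remark 2.3 credits the other ingredients.

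Section 2 gives the reduction to stratification, Section 3 treats sharpness and approximate invariance, and Section 4 concludes. The proofs are in Appendices A and B. Logarithms are in base 2, and $c,C$ denote positive absolute constants that may change from line to line.

## 2 Reduction to Stratification

There are $n\ge2$ independent units. Unit $i$ has covariates $Z_i$ and potential outcomes

$$Y_i(a)=\mu_a+m_a(Z_i)+\epsilon_i(a),\qquad E[\epsilon_i(a)\mid Z_i]=0,\qquad a\in\{0,1\}.$$

A *plan* consists of an assignment $A\in\{0,1\}^n$ and weights $w\in\mathbb R^n$ with

$$\sum_{A_i=1}w_i=\frac n2=-\sum_{A_i=0}w_i .$$

A *scheme* consists of a group $H$ of permutations of the units and $M\ge1$ plans, not necessarily distinct. The designer draws one of the plans uniformly and, independently, a uniform $\pi\in H$. She assigns $\pi A$ and reports $\frac2n(\pi w)'Y$, where $Y$ is the vector of observed outcomes. The explicit solutions in Bai (2020) have this form with $M=1$.

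Let $\Omega=E[(\pi w)(\pi w)']$, where the expectation is over these two draws only. The scheme may depend on the covariates, so $\Omega$ is random. Define the *imbalance* of a function $m$ by

$$B(m)=\frac1nE[\mathbf m'\Omega\,\mathbf m],\qquad \mathbf m=(m(Z_1),\dots,m(Z_n))'. \tag{1}$$

If $m_0=m_1=m$, the covariates contribute $4B(m)/n$ to the mean squared error for $\mu_1-\mu_0$.

Call a scheme *balanced* if every plan has $w=2A-1$, so that half of the units are treated and the estimator is the difference in means. Its error for the sample average treatment effect is $\frac1n(\pi w)'(Y(0)+Y(1))$. For balanced schemes, (1) with $m=(m_0+m_1)/2$ therefore gives the contribution of the covariates under arbitrarily heterogeneous effects. Complete randomization has $B(m)=\operatorname{Var}m(Z_1)$.

**Assumption 2.1.** $Z_1,\dots,Z_n$ are i.i.d. with law $P$ on a standard Borel space. The scheme is a measurable function of $(Z_1,\dots,Z_n)$ and of independent external randomness.

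I call this function a *rule*. It may depend on $P$ and may take any amount of computation.

**Assumption 2.2.** For each partition of the units, a list of at most $2^{bn}$ weight vectors is fixed in advance. The weights of every plan belong to the list for the partition into $H$-orbits.

**Assumption 2.3.** With probability one, $\Omega\preceq\lambda I_n$ and $1\le\Omega_{ii}\le\kappa$ for all $i$.

The first condition in Assumption 2.3 is the minimax requirement. With a constant treatment effect and baseline outcomes $x$, the mean squared error is $4x'\Omega x/n^2$. Its maximum over $\|x\|^2\le n$ is at most $4\lambda/n$, compared with $4/(n-1)$ under complete randomization.

The bound $\Omega_{ii}\ge1$ holds whenever the estimator is unbiased for the sample average treatment effect, because unbiasedness gives $E|(\pi w)_i|\ge1$. One can always take $\kappa=\lambda$.

**Example 2.1 (Difference in Means).** Every balanced scheme has $b=\kappa=1$. Matched pairs have $\lambda=2$. Strata of even size $s$ have $\lambda=s/(s-1)$. ■

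**Example 2.2 (Unequal Allocation).** Suppose a plan treats a fraction $p_o\in(0,1)$ of each orbit $o$, as under a Neyman allocation. Average the within-orbit differences in means in proportion to orbit size. The assignment and the orbits determine the weights, so $b=1$, and $\Omega_{ii}=1/(4p_o(1-p_o))$ for $i\in o$. More generally, Assumption 2.2 covers any weights recorded with $b$ bits each. ■

A *random stratification* $S$ is a measurable partition of the covariate space into countably many strata, drawn independently of the data. Write $S(Z)$ for the stratum containing $Z\sim P$. Define its entropy and its within-stratum variance by

$$\operatorname{Ent}(S)=E\Big[\log\frac1{P(S(Z))}\Big],\qquad V_S(m)=E\operatorname{Var}\big(m(Z)\mid S,S(Z)\big).$$

A partition into $k$ equally likely strata has entropy $\log k$. The quantity $V_S(m)$ is the imbalance that stratified randomization leaves in a large sample.

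**Theorem 2.1.** *Suppose Assumptions 2.1–2.3 hold, and let $0<\varepsilon\le1$. There is a random stratification $S$ with*

$$\operatorname{Ent}(S)\le \frac{C\kappa\lambda}{\varepsilon}\,\log\Big(\frac{2\lambda}{\varepsilon}\Big)\,(\log n+Mb) \tag{2}$$

*such that*

$$V_S(m)\le(1+\varepsilon)B(m)\quad\text{for every }m\in L^2(P). \tag{3}$$

**Corollary 2.1.** *Suppose Assumptions 2.1–2.3 hold, and let $0<\varepsilon\le1$. There is a constant $q$, depending only on $(\lambda,M,b,\varepsilon)$, with the following property. For every even $N\ge n^q$, some matched-pair rule on $N$ units drawn from $P$ has imbalance at most $(1+\varepsilon)B(m)+\varepsilon$ for every $m$ with $|m|\le1$.*

**Remark 2.1.** The stratification depends on $P$ and on the rule, but not on $m$. Inequality (3) can therefore be averaged over any prior or maximized over any class of outcome functions. The bound (2) does not involve $P$, so it also applies when the number of covariates grows with $n$. ■

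**Remark 2.2.** Some restriction such as $\Omega\preceq\lambda I_n$ is necessary. Without it, the trivial group allows any deterministic assignment, including the optimized assignments of Kasy (2016). A restriction on $M$ is also necessary, since mixtures of many plans approximate every design. ■

**Remark 2.3.** The proof has three steps.

1. The matrix $\Omega$ depends on $H$ only through its orbits on pairs of units. These can be described with $O(\log n)$ bits per unit, even though $H$ itself cannot. This step adapts Pyber's count of minimally transitive groups, and the results it cites rely on the classification of finite simple groups.
2. If a robust design balances $m$, then $m(Z_i)$ can be predicted from $\Omega$ and the other units. The theorem of Marcus, Spielman and Srivastava (2015) organizes these predictions so that they use few bits and have error $O(\lambda)B(m)$.
3. Revealing the units in random order improves any prediction whose error noticeably exceeds $B(m)$. Iterating gives the factor $1+\varepsilon$. The iteration is an energy increment argument in the style of Frieze and Kannan (1999), and the accounting of bits follows the converse to the rate–distortion theorem. ■

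## 3 Sharp Rates and Approximate Invariance

In this section $n$ is even, $P=N(0,I_d)$, and schemes are balanced. Let $m_\gamma(z)=\gamma'z$ and define

$$B^*=\inf\ \sup_{\|\gamma\|=1}B(m_\gamma),$$

where the infimum is over all rules that select a balanced scheme with $M$ plans and $\Omega\preceq\lambda I_n$. Complete randomization attains the value 1, and perfect balance corresponds to 0.

**Theorem 3.1.**

*(a) For every $\lambda\ge2$ and $M\ge1$,*

$$1-C\sqrt{\lambda(M+\log n)/d}\ \le\ B^*\le1 .$$

*(b) If $M=1$ and $2\le\lambda\le n^{1/8}$, then*

$$\frac c\lambda\, n^{-C\lambda/d}\ \le\ B^*\le C\big(n^{-c\lambda/d}+n^{-1/4}\big).$$

*(c) If $\lambda\ge C$ and $\lambda M\le n$, then $B^*\le C(d+\log(\lambda M))/(\lambda M)$.*

*Consequently, along any sequence with $C\le\lambda\le n^{1/8}$ and $\lambda M\le n$,*

$$B^*\to0\ \text{ if }\ \frac{d}{\lambda(M+\log n)}\to0,\qquad B^*\to1\ \text{ if }\ \frac{d}{\lambda(M+\log n)}\to\infty .$$

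*When $M=1$, the condition $\lambda\ge C$ may be replaced by $\lambda\ge2$.*

**Remark 3.1.** Fix $d\ge\lambda\ge2$ and let $n$ grow. By (4) below, any stratification that satisfies (3) for the rule constructed in part (b) has entropy at least $c\lambda\log n-Cd$. For balanced schemes with one plan and fixed $\varepsilon$, the bound (2) thus has the right order in $n$, and the right order in $\lambda$ up to a factor $\log\lambda$. ■

I now turn to a minimax problem conditional on the $n\times d$ covariate matrix $\mathbf Z$. Fix $K>0$, and suppose that $(Y(0)+Y(1))/2$ is a constant vector plus an element of

$$\mathcal X=\{\mathbf Z\gamma+e:\ \|\gamma\|\le1,\ \mathbf Z'e=0,\ \|e\|^2\le nK^2\}.$$

The model has a linear trend, and its regression residual is restricted only by a permutation-invariant bound on its size. Define the *risk* of a design as $\sup_{x\in\mathcal X}x'\Omega x/n$, where $\Omega$ is the second moment matrix of its weights. For a balanced scheme, this is $n/4$ times the worst-case mean squared error for the sample average treatment effect. Let $\rho_M(\mathbf Z)$ be the smallest risk over all permutation groups and all choices of $M$ balanced plans. No bound on $\lambda$ is imposed.

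**Theorem 3.2.** *Suppose $d/n\to0$ and $d/(M+\log n)\to\infty$. Then $\rho_M(\mathbf Z)$ and the risk of complete randomization both converge in probability to $1+K^2$. In contrast, there are designs whose risk with the difference-in-means weights is at most $K^2+o_P(1)$.*

**Remark 3.2.** In the two invariant models that Bai (2020) solves, one plan suffices. Here, once $d\gg\log n$, any first-order improvement on complete randomization requires at least of order $d$ plans, whatever the group. The loss from using fewer is asymptotically a factor of at least $1+K^{-2}$, which is large when the covariates predict well. ■

## 4 Conclusion

With i.i.d. units and bounded worst-case risk, randomizing a plan over a permutation group balances essentially no more than a stratification of logarithmic entropy. In this sense the block model is representative of all groups. Designs that balance many more covariates have to leave the classical form.

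The results have three limits. They concern weights that are permuted with the plan, so they do not restrict regression adjustment after assignment. The constants are large, so the theorems identify orders of magnitude and not practical cutoffs. Finally, Theorem 3.2 rules out a form of solution under approximate invariance, but it does not find the jointly optimal design and estimator for a general model.

## Appendix A Proofs of Main Results

A *signal* is a random element $W$ of a standard Borel space, jointly distributed with some $Z\sim P$. Write $\mathcal I(W)$ for the mutual information $\mathcal I(Z;W)$ in bits, and put $v_W(m)=E\operatorname{Var}(m(Z)\mid W)$. Set

$$R=30\log n+Mb,\qquad J=4\lceil100\lambda\rceil .$$

The cited results (F1)–(F4) and Lemmas B.1–B.4 are in Appendix B.

### A.1 Proof of Theorem 2.1

Let $W^0$ be the signal in Lemma B.3, and obtain $W^{t+1}$ from $W^t$ by Lemma B.4. These signals do not depend on $m$, and $\mathcal I(W^t)\le(J+t)R$.

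Fix $m$ and put

$$\delta=\frac\varepsilon3,\qquad \theta=\frac{\delta(1-\delta)}{3\kappa\lambda},\qquad u_t=(1-\delta)v_{W^t}(m)-B(m).$$

Lemma B.4 says that $u_t\le(u_t-u_{t+1})/\theta$, that is, $u_{t+1}\le(1-\theta)u_t$. Lemma B.3 gives $u_0\le6JB(m)$. For $T=\lceil\theta^{-1}\ln(6J/\delta)\rceil$ we obtain $u_T\le\delta B(m)$, and hence

$$v_{W^T}(m)\le\frac{1+\delta}{1-\delta}B(m)\le(1+\varepsilon)B(m).$$

Note that $T$ does not depend on $m$, and that $J+T\le C\kappa\lambda\varepsilon^{-1}\log(2\lambda/\varepsilon)$.

By (F3), we may realize $W^T$ as $\psi(Z,U)$, with $U$ independent of $Z$ and with conditional entropy given $U$ at most $3(J+T)R$. Let $S$ be the partition into the level sets of $\psi(\cdot,U)$, with those of probability zero merged. Then (2) holds. Conditioning on $U$ as well as $W^T$ cannot increase the expected conditional variance, so $V_S(m)\le v_{W^T}(m)$. This proves (3). ■

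### A.2 Proof of Corollary 2.1

Take $\kappa=\lambda$, draw $S$ from Theorem 2.1, and let $h=\operatorname{Ent}(S)$. Call a stratum heavy if its probability is at least $N^{-1/2}$. Within each heavy stratum, pair the units in order of their indices. Pair all remaining units arbitrarily.

There are at most $\sqrt N$ heavy strata, and each leaves at most one unit over. By Markov's inequality, a unit falls outside the heavy strata with probability at most $2h/\log N$.

Under matched pairs, $\mathbf m'\Omega\mathbf m$ is the sum of $(m(Z_i)-m(Z_j))^2$ over the pairs. Given $S$ and the stratum labels, a pair formed within a heavy stratum contributes twice the variance of $m$ in that stratum on average. Any other pair contributes at most 4. The imbalance is therefore at most

$$V_S(m)+2N^{-1/2}+4h/\log N .$$

By (2), $h/\log n$ is bounded in terms of $(\lambda,M,b,\varepsilon)$. The last two terms thus sum to at most $\varepsilon$ when $N\ge n^q$ and $q$ is large enough. ■

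### A.3 Proof of Theorem 3.1

For a given rule, let $\bar B=E\operatorname{tr}(\mathbf Z'\Omega\mathbf Z)/(nd)$, the average imbalance of the $d$ coordinate functions. Then $\sup_{\|\gamma\|=1}B(m_\gamma)\ge\bar B$. If the rule is applied after a uniformly random rotation of the covariates, every unit vector $\gamma$ has imbalance $\bar B$. Hence $B^*=\inf\bar B$.

I use two standard Gaussian facts. The first is the rate–distortion bound (Cover and Thomas, 2006, Section 10.3): for every signal $W$,

$$\frac1dE\|Z-E[Z\mid W]\|^2\ge2^{-2\mathcal I(W)/d}. \tag{4}$$

The second is $E\max_{i\le k}\|Z_i\|^2\le C(d+\log k)$.

*Part (a).* Pairing the units without regard to covariates gives $B^*\le1$. For the lower bound, apply Lemma B.4 to a constant signal. The new signal has information at most $R$. By (4), it reduces the average coordinate variance by at most $1-2^{-2R/d}\le2R/d$. Thus $\bar B\ge1-\delta-6\lambda R/(\delta d)$ for every $\delta\in(0,1)$. Taking $\delta=\sqrt{6\lambda R/d}$ gives

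$$\bar B\ge1-5\sqrt{\lambda R/d}. \tag{5}$$

If this $\delta$ is at least one, (5) is trivial.

*Part (b).* Lemma B.3 and (4) give $6J\bar B\ge2^{-2JR/d}$, which is the lower bound.

For the upper bound we may assume $n\ge2^{24}$, since $B^*\le1$. Put $s=\lfloor\lambda/2\rfloor$ and $\xi=\max_i\|Z_i\|$. As long as $k\ge\sqrt n$ units remain, remove a cluster as follows.

The covariate sum over a uniform $s$-subset of the remaining units has total variance at most $s\xi^2$. So at least half of these subsets have their sums in one ball of radius $\sqrt{2s}\,\xi$. By a union bound, the fraction of all $s$-subsets that share more than $s/2$ units with a given one is at most $2^s(s/k)^{s/2}$. Greedy selection therefore yields

$$L\ge\tfrac12\big(k/(4s)\big)^{s/2}\ge n^{s/8}$$

subsets with sums in the ball and pairwise intersections of size at most $s/2$.

Among $L\ge2$ points in a ball of radius $r$ in $\mathbb R^d$, two are within distance $4rL^{-1/d}$, by comparing volumes. Hence two of the subsets, say $D$ and $D'$, satisfy

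$$\Big\|\sum_{i\in D\setminus D'}Z_i-\sum_{i\in D'\setminus D}Z_i\Big\|^2\le32s\xi^2n^{-s/(4d)} .$$

Remove the cluster with halves $D\setminus D'$ and $D'\setminus D$. The halves have equal size, and the cluster has between $s$ and $2s$ units. When fewer than $\sqrt n$ units remain, split them into clusters of size two.

Let the plan treat one half of each cluster. Let $H$ be generated by one involution per cluster, exchanging its halves. Then $\Omega$ is block diagonal, with rank-one blocks of norm at most $2s\le\lambda$, and

$$\bar B\le\frac{E\xi^2}{d}\big(32n^{-\lambda/(16d)}+2n^{-1/2}\big).$$

Finally, $E\xi^2/d\le C(1+d^{-1}\log n)\le Cn^{1/(16d)}$. Since $\lambda\ge2$, this gives $\bar B\le C(n^{-\lambda/(32d)}+n^{-1/4})$.

*Part (c).* Pair the units by index, and let $x_j$ be the covariate difference in pair $j$. Split the pairs into clusters of $s\le n$ pairs, the last possibly smaller. Let $H$ be generated by one involution per cluster, which swaps the two members of every pair in that cluster.

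In each cluster, draw sign vectors $z^1,\dots,z^M$ independently from (F4) with $\phi=1/2$, and let $\xi$ be the largest $\|x_j\|$ in the cluster. For a unit vector $v$, we have $Ee^{tv'z^l}\le e^{t^2}$ for all $t$. Integrating over $t\sim N(0,1/4)$ gives $Ee^{(v'z^l)^2/8}\le\sqrt2$. Markov's inequality and a union bound over a $1/4$-net of the sphere with at most $9^s$ points show that, with probability at least $3/4$,

$$\Big\|\frac2M\sum_lz^l(z^l)'\Big\|\le C_0(1+s/M),$$

where $C_0\ge1$ is absolute. By (F4) and Markov's inequality, also with probability at least $3/4$,

$$\frac1M\sum_l\Big\|\sum_jz^l_jx_j\Big\|^2\le8d\xi^2 .$$

Fix sign vectors satisfying both inequalities, and let plan $l$ orient the pairs according to $z^l$. For $\lambda\ge2C_0$ and $s=\lfloor\lambda M/(2C_0)\rfloor$, the first inequality gives $\Omega\preceq\lambda I_n$. There are at most $2n/s$ clusters, so the second gives $\bar B\le C(d+\log s)/s$.

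For the limits, use (a) when the ratio diverges. When it vanishes, use (c) if $M\ge\log n$, and otherwise repeat the plan from (b) $M$ times. ■

### A.4 Proof of Theorem 3.2

Both $\rho_M$ and the risk of complete randomization are at most

$$U_n=\frac n{n-1}\big(\|\mathbf Z\|^2/n+K^2\big).$$

Since $d/n\to0$, the extreme singular values of $\mathbf Z/\sqrt n$ converge to one in $L^2$ (Davidson and Szarek, 2001). Thus $U_n\to1+K^2$ in $L^1$. The event $\mathcal E$ that all these singular values lie in $[1/2,2]$ has probability tending to one.

Consider the rule that uses an optimal scheme on $\mathcal E$ and complete randomization elsewhere. On $\mathcal E$ its risk is at most $\bar\rho=2(4+K^2)$. Hence $x'\Omega x\le4\bar\rho$ for unit vectors $x$ in the column space of $\mathbf Z$, and $x'\Omega x\le\bar\rho/K^2$ for unit vectors orthogonal to it. The rule therefore satisfies $\Omega\preceq\lambda I_n$ with the constant $\lambda=2\bar\rho(4+K^{-2})$.

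Average over $\gamma$ among the coordinate vectors, and over $e$ uniform on the sphere of radius $K\sqrt n$ orthogonal to $\mathbf Z$. Since $\operatorname{tr}\Omega=n$, the risk of the rule is at least

$$\frac{\operatorname{tr}(\mathbf Z'\Omega\mathbf Z)}{nd}+K^2\Big(1-\frac{\lambda d}n\Big).$$

By (5), this has expectation at least $1+K^2-o(1)$. The risk of the rule is also at most $\rho_M+U_n1_{\mathcal E^c}$. So $E[U_n-\rho_M]\to0$. The risk of complete randomization lies between $\rho_M$ and $U_n$, and the first claim follows.

For the second claim, apply (F4) to $Z_1,\dots,Z_n$ with $1-\phi=\sqrt{(d+\log n)/n}$. Condition the sign vector $z$ on $|\bar z|\le n^{-1/4}$, where bars denote sample means. By Chebyshev's inequality this event has probability $1-o(1)$, uniformly in $\mathbf Z$.

Treat the units with $z_i=1$. The difference in means has weights $w=(z-\bar z\mathbf 1)/(1-\bar z^2)$, so $w'x=z'(x-\bar x\mathbf 1)/(1-\bar z^2)$. For $x\in\mathcal X$,

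$$x-\bar x\mathbf 1=\mathbf Z\gamma+(e-\bar e\mathbf 1)-(\bar Z'\gamma)\mathbf 1 .$$

By (F4) and Minkowski's inequality, the square root of the risk is at most

$$(1+o(1))\Big(\frac{\xi}{\sqrt{(1-\phi)n}}+\frac{K+\|\bar Z\|}{\sqrt\phi}\Big).$$

This equals $K+o_P(1)$, because $\xi^2=O_P(d+\log n)$ and $\|\bar Z\|^2=O_P(d/n)$. ■

## Appendix B Auxiliary Results

I use the following published results.

**(F1)** Every finite group is generated by two conjugate solvable subgroups, and hence by a solvable subgroup and one more element (Aschbacher and Guralnick, 1982). A solvable subgroup of the symmetric group on $n$ points has order at most $24^{(n-1)/3}$ (Dixon, 1967). That symmetric group has at most $2^{17n}$ conjugacy classes of maximal solvable subgroups (Pyber, 1993a).

**(F2)** If $0\preceq G\preceq I$ and all $G_{ii}\le\alpha$, then for every integer $k\ge1$ the indices can be partitioned into $k$ sets $D$ with $\|G_{DD}\|\le(k^{-1/2}+\alpha^{1/2})^2$ (Marcus, Spielman and Srivastava, 2015; in this form, Leake and Ravichandran, 2016, Theorem 1.3).

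**(F3)** If $\mathcal I(Z;W)=a<\infty$, then $(Z,W)$ can be realized with $W=\psi(Z,U)$, where $U$ is independent of $Z$ and the conditional entropy of $W$ given $U$ is at most $a+\log(a+1)+4$ (Li and El Gamal, 2018).

**(F4)** Let $x_1,\dots,x_s\in\mathbb R^d$, $\xi=\max_j\|x_j\|>0$ and $\phi\in(0,1)$. There is a random $z\in\{\pm1\}^s$ such that $y=(\sqrt\phi\,z,\ \xi^{-1}\sqrt{1-\phi}\sum_jz_jx_j)$ satisfies $Ee^{v'y}\le e^{\|v\|^2/2}$ for all $v$. In particular, $E[yy']\preceq I$ (Harshaw et al., 2024).

Assumptions 2.1–2.3 are in force below.

**Lemma B.1.** *At most $n^{30n}$ partitions of $\{1,\dots,n\}^2$ arise as the orbits of a permutation group on ordered pairs. Consequently, $\Omega$ takes at most $2^{nR}$ values.*

Proof of Lemma B.1. By (F1), write $H=\langle F,g\rangle$ with $F$ solvable. All orbits in this proof are orbits on ordered pairs.

For a subgroup $F_0\le F$, let $u(F_0)$ count the $F_0$-orbits that are not $F$-orbits. The setwise stabilizer of such an orbit is a proper subgroup of $F$, so a uniform $f\in F$ preserves the orbit with probability at most $1/2$. An orbit that is not preserved merges with at least one other in $\langle F_0,f\rangle$. Therefore

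$$E\,u(\langle F_0,f\rangle)\le\tfrac34u(F_0).$$

Start from the trivial group and put $t=\lfloor6\log n\rfloor$. Since $(3/4)^tn^2<1$, some $f_1,\dots,f_t\in F$ generate a group with the same orbits as $F$. Then $\langle f_1,\dots,f_t,g\rangle$ has the same orbits as $H$.

To specify these generators, choose a maximal solvable subgroup containing $F$, then $t$ of its elements, and then $g$. By (F1), the number of choices is at most

$$2^{17n}\,n!\cdot24^{nt/3}\cdot n!\le n^{30n}.$$

The orbits on pairs determine the orbits on units, and hence the list in Assumption 2.2. The entry $\Omega_{ij}$ is the average of $w_kw_l$ over the plans and over the pairs $(k,l)$ in the orbit of $(i,j)$. So $\Omega$ has at most $n^{30n}2^{Mbn}$ possible values. ■

The next lemma applies (F2) twice, as in the proof of the quantitative Feichtinger theorem by Bownik et al. (2019).

**Lemma B.2.** *For each value of $\Omega$, the units can be partitioned into at most $J$ sets $D$ with $\Omega_{DD}\succeq I/6$.*

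Proof of Lemma B.2. Let $\Gamma_{ij}=\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$. Since $\Omega_{ii}\ge1$, we have $\Gamma\preceq\lambda I$, and it suffices to prove the claim for $\Gamma$.

Apply (F2) to $\Gamma/\lambda$ with $k=\lceil100\lambda\rceil$. Each resulting set $D$ has $\Gamma_{DD}\preceq1.21\,I$. The matrix $I-\Gamma_{DD}/1.21$ lies between $0$ and $I$ and has diagonal $21/121$. Apply (F2) to it with $k=4$. Since $(1/2+\sqrt{21}/11)^2<0.85$, each resulting set $D'$ has $\Gamma_{D'D'}\succeq1.21\cdot0.15\,I\succeq I/6$. ■

**Lemma B.3.** *There is a signal $W$ with $\mathcal I(W)\le JR$ and $v_W(m)\le6JB(m)$ for all $m\in L^2(P)$.*

Proof of Lemma B.3. Fix a partition from Lemma B.2 for each value of $\Omega$, and let $D(i)$ be the set containing $i$. Let $\iota$ be an independent uniform index. Take $Z=Z_\iota$ and

$$W=\big(\iota,\ \Omega,\ (Z_j)_{j\notin D(\iota)}\big).$$

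For a set $D$ of the partition, put $\hat{\mathbf m}_D=-\Omega_{DD}^{-1}\Omega_{DD^c}\mathbf m_{D^c}$. The Schur complement of $\Omega_{DD}$ is positive semidefinite, so

$$\mathbf m'\Omega\mathbf m\ge(\mathbf m_D-\hat{\mathbf m}_D)'\Omega_{DD}(\mathbf m_D-\hat{\mathbf m}_D)\ge\tfrac16\|\mathbf m_D-\hat{\mathbf m}_D\|^2 .$$

Sum over the sets and take expectations. Since $\hat{\mathbf m}_\iota$ is a function of $W$, this gives $v_W(m)\le6JB(m)$.

For the information bound, condition on a value $\omega$ of $\Omega$, which fixes the partition. Let $\ell(\omega)$ be the Kullback–Leibler divergence of the conditional law of $(Z_1,\dots,Z_n)$ from $P^n$. The chain rule and the superadditivity of divergence from a product measure give, for each set $D$,

$$\sum_{i\in D}E\Big[\operatorname{KL}\big(\mathcal L(Z_i\mid\Omega=\omega,Z_{D^c})\,\big\|\,P\big)\,\Big|\,\Omega=\omega\Big]\le\ell(\omega).$$

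Summing over the sets and averaging over $\omega$ yields

$$n\,\mathcal I(W)\le J\,E\ell(\Omega)=J\,\mathcal I(Z_1,\dots,Z_n;\Omega)\le JnR,$$

where the last step uses Lemma B.1. ■

**Lemma B.4.** *For every signal $W$ there is a signal $W^+$ with $\mathcal I(W^+)\le\mathcal I(W)+R$ such that, for all $m\in L^2(P)$ and $\delta\in(0,1)$,*

$$B(m)\ge(1-\delta)v_W(m)-\frac{3\kappa\lambda}{\delta}\big(v_W(m)-v_{W^+}(m)\big).$$

Proof of Lemma B.4. Given the covariates and $\Omega$, draw $W_1,\dots,W_n$ independently, with $W_i$ following the conditional law of $W$ given $Z=Z_i$. The pairs $(Z_i,W_i)$ are then i.i.d. Write $\mathbf W=(W_1,\dots,W_n)$. Independently, draw a uniform ordering $\prec$ of the units and a uniform index $\iota$. Define the signal of $Z_\iota$ by

$$W^+=\big(\iota,\ \prec,\ \Omega,\ \mathbf W,\ (Z_j)_{j\prec\iota}\big).$$

By independence and the chain rule,

$$\begin{aligned}\mathcal I(W^+)&=\mathcal I(W)+\frac1n\sum_i\mathcal I\big(Z_i;\Omega\mid\mathbf W,\prec,(Z_j)_{j\prec i}\big)\\&=\mathcal I(W)+\frac1n\mathcal I(Z_1,\dots,Z_n;\Omega\mid\mathbf W).\end{aligned}$$

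Lemma B.1 bounds the last term by $R$.

Now fix $m$. Write $m(Z_i)=g_i+r_i$ with $g_i=E[m(Z_i)\mid W_i]$, and put

$$\hat r_i=E[r_i\mid\Omega,\mathbf W],\qquad \tilde r_i=E\big[r_i\mid\Omega,\mathbf W,\prec,(Z_j)_{j\prec i}\big].$$

Let $\Delta=v_W(m)-v_{W^+}(m)$. Then $E\|r\|^2=nv_W(m)$ and $E\|\hat r\|^2\le E\|\tilde r\|^2=n\Delta$. Since $g'\Omega g+2g'\Omega\hat r\ge-\hat r'\Omega\hat r$,

$$nB(m)=E[g'\Omega g+2g'\Omega\hat r]+E[r'\Omega r]\ge E[r'\Omega r]-\lambda n\Delta. \tag{6}$$

Set $Q=E[r'\Omega r]$ and $Q_0=E\sum_i\Omega_{ii}r_i^2$, so that $Q_0\ge nv_W(m)$. I claim that

$$Q\ge(1-\delta)Q_0-\frac{3\kappa\lambda}{2\delta}\,n\Delta . \tag{7}$$

This is clear if $Q>Q_0$, so suppose $Q\le Q_0$. Let $p_i=\sum_{j\prec i}\Omega_{ij}r_j$. It is a function of the variables conditioned on in $\tilde r_i$, so

$$Q-Q_0=2\sum_iE[r_ip_i]=2\sum_iE[\tilde r_ip_i]. \tag{8}$$

One given unit precedes $i$ with probability $1/2$, and two given units both do so with probability $1/3$. Averaging over the ordering alone therefore gives

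$$E_\prec[p_i^2]=\frac13\big((\Omega r)_i-\Omega_{ii}r_i\big)^2+\frac16\sum_{j\ne i}\Omega_{ij}^2r_j^2 .$$

Using $\Omega_{ii}\ge1$, $\Omega^2\preceq\lambda\Omega$ and $\lambda\ge1$, we obtain

$$E\sum_i\frac{p_i^2}{\Omega_{ii}}\le\frac23(\lambda Q+Q_0)+\frac\lambda6Q_0\le\frac32\lambda Q_0 .$$

Also $E\sum_i\Omega_{ii}\tilde r_i^2\le\kappa n\Delta$. The Cauchy–Schwarz inequality applied to (8) now gives

$$Q_0-Q\le\sqrt{6\kappa\lambda n\Delta\,Q_0}\le\delta Q_0+\frac{3\kappa\lambda}{2\delta}\,n\Delta ,$$

which is (7). Combining (6) and (7), and noting that $\lambda+3\kappa\lambda/(2\delta)\le3\kappa\lambda/\delta$, proves the lemma. ■
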